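\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[cm]{fullpage}
\usepackage{enumitem}
\setlist{nosep}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\V}{\mathcal{V}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\A}{\boldsymbol{A}}
\DeclareMathOperator{\lca}{lca}

\title{Manipulation-resistant facility location on ancestral graphs,\\
with a converse for graphs with no induced $5$-cycle or house}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of agents has to choose a vertex of a graph for a public facility, and each agent wants it close to her. Nehama, Todo, and Yokoo showed that on \emph{$ZV$-line graphs} this can be done by an anonymous Pareto optimal mechanism that no coalition can manipulate by misreporting, abstaining, or using false names. We prove the same for a strictly larger family, \emph{ancestral graphs}, which also contains all connected interval graphs. Our mechanism returns the lowest common ancestor of the ballots in an auxiliary tree.

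We also prove a converse for connected unweighted graphs in which every $5$-cycle has at least two chords, a condition satisfied by all bipartite and all chordal graphs. On such a graph, every anonymous, Pareto optimal, false-name-proof mechanism is one of ours, up to choices to which all agents are indifferent. In particular, such a mechanism exists if and only if the graph is ancestral. This description of the mechanisms extends to no larger class of unweighted graphs that is closed under connected induced subgraphs. For bipartite graphs, it lets us decide existence in polynomial time.
\end{abstract}

\section{Introduction}

People who have to make a decision together have reasons to hide what they want. By the theorem of Gibbard~\cite{Gib} and Satterthwaite~\cite{Sat}, when preferences are unrestricted, a deterministic procedure with at least three possible outcomes can remove these reasons only by appointing a dictator. Structure in the preferences helps: for single-peaked preferences on a line, generalized medians make sincere voting optimal~\cite{Mou}. But a median is easily moved by an agent who votes many times, and in an open network this is hard to prevent. We ask how much structure is needed to withstand this kind of manipulation as well.

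\subsection*{The facility location problem}

The outcomes are the vertices of a connected graph. Each agent is located on a vertex and ranks the outcomes by their distance from it. A mechanism maps the reported locations, called \emph{ballots}, to a location for the facility. We ask for three properties.

\paragraph*{Anonymity:} The outcome does not depend on who cast which ballot.

\paragraph*{Pareto optimality:} The facility cannot be moved closer to one agent without being moved farther from another.

\paragraph*{Resistance to group manipulations:} No coalition can help one of its members, while hurting none, by replacing its ballots with any number of arbitrary ballots. For a single agent, this covers strategy-proofness, abstention-proofness, and false-name-proofness.

\subsection*{Our contribution}

The main theorem of Nehama, Todo, and Yokoo~\cite[Thm.~5]{NTY} gives a mechanism with these properties for every \emph{$ZV$-line graph}. They conjectured that their construction yields all such mechanisms on these graphs. They also conjectured that almost no other graph has one; the only exceptions they found were the $5$-cycle and graphs derived from it. Our main result, Theorem~\ref{thm:main}, strengthens their theorem in two ways.

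First, it enlarges the family. We call a graph \emph{ancestral} if its vertices can be arranged in a rooted tree so that every edge joins a vertex to an ancestor, and a vertex adjacent to an ancestor is also adjacent to everything between them. On such a graph, the following mechanism has all three properties.
\begin{itemize}
\item[$\blacktriangleright$] Return the lowest common ancestor of the ballots.
\end{itemize}
The tree need not be a subgraph. For example, for the $4$-cycle $r,a,s,b$ we take $r$ as the root, $s$ as its child, and $a,b$ as the children of $s$. Every $ZV$-line graph is ancestral, and the mechanism of~\cite{NTY} is equivalent to one of ours. The family also contains all connected interval graphs and all connected distance-hereditary graphs with no induced $4$-wheel. Neither of these two classes is contained in the $ZV$-line family.

Second, it has a converse. Suppose the graph is unweighted and each of its $5$-cycles has at least two chords, as in bipartite and chordal graphs. Then \emph{every} anonymous, Pareto optimal, false-name-proof mechanism is equivalent to a lowest common ancestor mechanism. So for these graphs we determine both when a mechanism exists and what all the mechanisms are. The first conjecture of~\cite{NTY} is false, and the second has infinitely many chordal exceptions (Claim~\ref{cl:strict}). The converse supplies a correct form of both for this class of graphs. Its assumption is needed, since its conclusion fails on a $5$-cycle with no chord and on a $5$-cycle with one chord.

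\subsection*{Related work}

The closest work is~\cite{NTY}, and we use the definitions of its arXiv version. Todo, Iwasaki, and Yokoo~\cite{TIY} characterized the false-name-proof efficient mechanisms on the continuous line and on continuous trees. Todo, Okada, and Yokoo~\cite{TOY} proved that a cycle has such a mechanism exactly when its length is at most five, and that among grids of dimension at least two only the $2\times n$ grids have one. Their impossibility results for a public good follow from our converse, and one step of our proof adapts their argument for cycles. Wheels were studied in~\cite{OsTY}. We know of no earlier characterization for all bipartite graphs or all chordal graphs.

We use the connection between false-name-proofness and population monotonicity, studied by Bu~\cite{Bu} and by Ono, Todo, and Yokoo~\cite{OnTY}. We also use the observation of Okada, Todo, and Yokoo~\cite{OkTY} that duplicate ballots can be ignored. Gordon~\cite{Gor} showed in a general model that efficiency and solidarity single out a status quo. When the auxiliary tree is the graph itself, our mechanism is the target rule on a tree~\cite{Kla,TIY}. Rules that take the supremum of the peaks in a semilattice were studied by Bonifacio and Mass\'o~\cite{BM}.

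Our trees are \emph{tree-layouts} in the sense of Paul and Protopapas~\cite{PP}. We require the lower end of an edge to be adjacent to all the intermediate vertices. They showed that requiring this of the upper end characterizes chordal graphs, and they studied the \emph{proper chordal} graphs, in which it is required of both ends.

\section{Model}

Let $G=(\V,E)$ be a finite, simple, connected graph with shortest-path distance $d$. Graphs are unweighted unless we say otherwise; in a weighted graph, edges have positive lengths. We write $N(v)$ for the set of neighbors of $v$, $N[v]=N(v)\cup\{v\}$, and $G[W]$ for the subgraph induced by $W$. A subgraph is \emph{isometric} if its distances agree with those of $G$.

The \emph{house} is the $5$-cycle with one chord. We say that $G$ has the \emph{two-chord property} if every $5$-cycle in $G$ has at least two chords. Equivalently, $G$ has no induced $5$-cycle and no induced house. Induced subgraphs inherit this property.

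We consider only anonymous mechanisms. Hence a \emph{profile} $\x$ is a finite multiset of vertices, and a \emph{mechanism} $F$ maps profiles to vertices. An agent at $v$ weakly prefers $a$ to $b$ if $d(v,a)\le d(v,b)$, and strictly prefers it if the inequality is strict. Mechanisms $F$ and $F'$ are \emph{equivalent} if $d(v,F(\x))=d(v,F'(\x))$ for every profile $\x$ and every $v\in\x$.

\subsection*{Manipulation-resistance}

\begin{defn}[Manipulation-resistance~\cite{NTY}]
A mechanism $F$ is \emph{(group-)manipulation-resistant} if there are no profile $\x$, coalition $C$, and possibly empty multiset of ballots $\A$ such that all members of $C$ weakly prefer $F(\A,\x_{-C})$ to $F(\x)$ and one of them strictly prefers it. It is \emph{false-name-proof} if there is no such manipulation with $|C|=1$ and $|\A|>1$.
\end{defn}

We call $F$ \emph{(population) monotone} if $d(v,F(\x))\le d(v,F(\y))$ whenever $v\in\x$ and $\y$ is obtained from $\x$ by adding ballots. A false-name-proof mechanism is monotone, since the agent at $v$ could cast the additional ballots herself.

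\subsection*{Efficiency}

A location $a$ \emph{Pareto dominates} $b$ for a profile if all agents weakly prefer $a$ to $b$ and some agent strictly prefers it. A location that is not Pareto dominated is \emph{Pareto optimal}, and a mechanism is Pareto optimal if it always returns such a location. A location that received a ballot is always Pareto optimal. Both monotonicity and Pareto optimality are preserved under equivalence.

\section{Main Result}\label{sec:main}

Let $T$ be a rooted tree. We say that $u$ is \emph{above} $v$, and $v$ is \emph{below} $u$, if $u$ is a proper ancestor of $v$. The set $T_z$ consists of $z$ and the vertices below it. A \emph{vertical path} is a single vertex or a path from a vertex to one above it.

\begin{defn}[Ancestral layout]\label{def:layout}
An \emph{ancestral layout} of $G$, or a \emph{layout} for short, is a rooted tree $T$ on $\V$ such that
\begin{enumerate}[label=(\alph*)]
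\item every edge of $G$ has one end above the other, and
\item if $uv\in E$, $u$ is above $w$, and $w$ is above $v$, then $wv\in E$.
\end{enumerate}
If $G$ is weighted, we also require in (b) that the edge $wv$ is no longer than $uv$. A graph that has a layout is \emph{ancestral}.
\end{defn}

\begin{defn}[$F_T$]
The mechanism $F_T$ returns $\lca(\x)$, the lowest common ancestor of the ballots in $T$. On the empty profile it returns the root.
\end{defn}

If $F$ is equivalent to $F_T$, then for distinct $u$ and $v$,
\begin{equation}\label{eq:recover}
u\text{ is above }v\iff F(u,v)=u .
\end{equation}
So different trees give mechanisms that are not equivalent.

\begin{thm}[Main result]\label{thm:main}
Let $G$ be a finite connected graph.
\begin{enumerate}[label=\textup{(\Roman*)}]
\item If $T$ is an ancestral layout of $G$ (weighted or not), then $F_T$, and every anonymous mechanism equivalent to it, is Pareto optimal and group-manipulation-resistant.
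\item If $G$ is unweighted and has the two-chord property, then every anonymous, Pareto optimal, false-name-proof mechanism on $G$ is equivalent to $F_T$ for exactly one ancestral layout $T$. In particular, such a mechanism exists if and only if $G$ is ancestral.
\item If $G$ is the $5$-cycle or the house, then it has an anonymous, Pareto optimal, group-manipulation-resistant mechanism that is not equivalent to $F_T$ for any tree $T$.
\end{enumerate}
\end{thm}

By (III), the two-chord property defines the largest class of connected unweighted graphs that is closed under connected induced subgraphs and on which the conclusion of (II) holds.

We will use four direct consequences of Definition~\ref{def:layout}. Only the first is needed for weighted graphs. We say that $w$ \emph{covers} $r$ if $w\ne r$ and $N(r)\subseteq N[w]$.

\begin{description}
\item[(L1) Leaving a subtree.] Let $uv\in E$ with $v\in T_z$ and $u\notin T_z$. By (a), $u$ is above $z$. By (b), $v$ is adjacent to the parent of $z$, and either $v=z$ or $zv$ is an edge no longer than $uv$. Since $G$ is connected, such an edge $uv$ exists whenever $z$ is not the root.

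\item[(L2) The root.] If $G$ is $2$-connected, then by (a) the root has a single child. By (L1), this child covers the root.

\item[(L3) Restriction.] If $G[W]$ is connected, then the ancestor relation restricted to $W$ is a layout of $G[W]$. Indeed, it defines a rooted forest satisfying (a) and (b), and by (a) and connectivity this forest is a tree.

\item[(L4) Adding a root.] Suppose that each component $D$ of $G-r$ has a layout whose root $r_D$ satisfies $N(r)\cap D\subseteq N[r_D]$. Making the vertices $r_D$ the children of $r$ gives a layout of $G$. Indeed, a neighbor $v\in D\setminus\{r_D\}$ of $r$ is adjacent to $r_D$, and hence to all vertices between $r_D$ and $v$.
\end{description}

For example, (L2) and (L3) show that an ancestral graph has no induced cycle of length at least five. So a graph with the two-chord property that contains such a cycle has no anonymous, Pareto optimal, false-name-proof mechanism. This includes the long cycles and the grids ruled out in~\cite{TOY}.

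\subsection{Implications: $ZV$-line graphs}

We recall what we need from~\cite[Defs.~2--4]{NTY}. The vertices of a $ZV$-line graph are covered by a non-empty set $Z$, ordered from left to right, and disjoint sets $V_1,\dots,V_k\subsetneq\V$. Each $V_i$ has a root $\rho_i$, and $V_i\cap Z\subseteq\{\rho_i\}$. Every edge leaving $V_i$ has $\rho_i$ as an end and has an end in $Z$. The set $N[v]\cap Z$ is an interval of $Z$ whenever $v\in Z$ or $v$ is a root. Finally, each $G[V_i]$ is a $ZV$-line graph whose leftmost $Z$-vertex is $\rho_i$. The mechanism $F^\star$ of~\cite{NTY} recurses if all ballots lie in one $V_i$, and otherwise returns the leftmost Pareto optimal vertex of $Z$.

\begin{claim}\label{cl:zv}
Every $ZV$-line graph has a layout $T$, rooted at the leftmost vertex of $Z$, such that $F^\star$ is equivalent to $F_T$. Hence Theorem~\ref{thm:main}(I) implies the main theorem of~\cite{NTY}.
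\end{claim}

\begin{proof}
We use induction on $|\V|$. Arrange $Z$ as a vertical path with its leftmost vertex on top, and take the layout of each $G[V_i]$ given by induction. If $\rho_i\in Z$, this layout is already attached to the path at $\rho_i$. Otherwise $\rho_i$ has a neighbor in $Z$, and we make it a child of its rightmost such neighbor. Every edge lies inside some $V_i$, lies inside $Z$, or joins a root outside $Z$ to $Z$. Conditions (a) and (b) hold for the first kind by induction, and for the other two by the interval condition.

Each $G[V_i]$ is isometric, so equivalence on profiles inside $V_i$ follows by induction. For any other profile, $z=\lca(\x)$ lies in $Z$, and it is Pareto optimal by Theorem~\ref{thm:main}(I). Thus $F^\star(\x)$ equals $z$ or is above it. By Lemma~\ref{lem:dist} below, all agents weakly prefer $z$ to $F^\star(\x)$. Since $F^\star(\x)$ is Pareto optimal, they are all indifferent.
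\end{proof}

Let $H_m$ consist of disjoint edges $pq,a_1b_1,\dots,a_mb_m$, together with all edges from $p$ and $q$ to the other vertices. It is a $2$-connected graph that is interval, hence chordal, and distance-hereditary. It has a layout $T^m$ with root $p$, in which $q$ is the child of $p$, the $a_i$ are the children of $q$, and $b_i$ is the child of $a_i$.

\begin{claim}\label{cl:strict}
For $m\ge3$, the ancestral graph $H_m$ is not a $ZV$-line graph. The graph $H_2$ is a $ZV$-line graph, but $F_{T^2}$ is not equivalent to $F^\star$ for any of its $ZV$-line representations.
\end{claim}

\begin{proof}
In a representation of a $2$-connected graph every $V_i$ is a singleton, since otherwise $\rho_i$ is a cut vertex. Hence every edge has an end in $Z$. For $m\ge3$, the set $Z$ therefore contains some $c\in\{p,q\}$ and three pairwise non-adjacent neighbors of $c$. Two of them, $s$ and $t$, are on the same side of $c$, say with $t$ between $s$ and $c$. Then $N[s]\cap Z$ is not an interval.

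The graph $H_2$ is represented by $Z=\V$ with the order $a_1,b_1,p,q,a_2,b_2$. For any representation, all non-leaves of the layout in Claim~\ref{cl:zv} lie on the vertical path $Z$. In $T^2$, neither of the non-leaves $a_1,a_2$ is above the other. The claim follows from~\eqref{eq:recover}.
\end{proof}

\subsection{Implications: Mechanisms for other graph families}

The first two claims below apply to all connected unweighted graphs, with no assumption on $5$-cycles. The first uses the well-known vertex ordering of interval graphs~\cite{Ola}.

\begin{claim}
$G$ has an anonymous manipulation-resistant mechanism that returns one of the ballots on every non-empty profile if and only if $G$ is an interval graph.
\end{claim}

\begin{proof}
Given an interval representation, arrange the vertices in a vertical path, from the top down, by increasing right endpoint. If $u$ is above $w$, $w$ is above $v$, and $uv\in E$, then the interval of $v$ contains the right endpoint of $w$. So this path is a layout, and $F_T$ always returns a ballot.

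Conversely, let $F$ be such a mechanism. Define $v_1,v_2,\dots$ by letting $v_j$ be the outcome when each vertex of $\V\setminus\{v_1,\dots,v_{j-1}\}$ receives one ballot. For $i<j<k$, monotonicity gives $d(v_k,v_j)\le d(v_k,v_i)$. Let $m_k$ be the least index of a vertex in $N[v_k]$. Then for $j<k$ we have $v_jv_k\in E$ exactly when $m_k\le j$, so the intervals $[m_k,k]$ represent $G$.
\end{proof}

The root of a layout is the outcome when every vertex receives a ballot, so it serves as a status quo. On block graphs the designer may choose it freely~\cite{NTY}. The next claim finds all graphs whose layouts offer this freedom. The \emph{gem} and the \emph{$4$-wheel} are obtained by adding a universal vertex to the path and to the cycle on four vertices, and the \emph{domino} is the $2\times3$ grid. A connected graph is \emph{distance-hereditary} if and only if it has no induced house, gem, domino, or cycle of length at least five~\cite{BaMu}.

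\begin{claim}
Every vertex of $G$ is the root of some layout if and only if $G$ is distance-hereditary and has no induced $4$-wheel.
\end{claim}

\begin{proof}
Each excluded graph is $2$-connected, and its vertices of maximum degree are not covered by any vertex. So the condition is necessary, by (L2) and (L3).

For sufficiency, we use induction on $|\V|$. Fix $r$ and a component $D$ of $G-r$, and apply Lemma~\ref{lem:graph} below to $G[D\cup\{r\}]$. Its case (A) gives an induced gem or $4$-wheel, and its case (C) gives a long induced cycle. In case (B), take $w,w'$ with traces $A,B$, and one vertex from each of $A\setminus B$, $A\cap B$, and $B\setminus A$. Together with $r$ they induce a domino. So some $r_D\in D$ covers $r$ in $G[D\cup\{r\}]$. By induction $G[D]$ has a layout rooted at $r_D$, and (L4) applies.
\end{proof}

The basic examples of~\cite{NTY} are bipartite graphs in which one side is a line and the neighborhoods of the other side are intervals. For $2$-connected bipartite graphs, replacing the line with a rooted tree gives the exact answer.

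\begin{claim}\label{cl:bip}
Let $G$ be a connected unweighted bipartite graph.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $G$ is $2$-connected, it has an anonymous, Pareto optimal, manipulation-resistant mechanism if and only if one of its sides can be arranged in a rooted tree in which $N(y)$ is a vertical path for every $y$ on the other side.
\item Whether or not $G$ is $2$-connected, one can decide in polynomial time whether such a mechanism exists, and construct one if it does.
\end{enumerate}
\end{claim}

\begin{proof}
By Theorem~\ref{thm:main}, the question is whether $G$ has a layout. In a layout, call $v$ \emph{attached} if it has a neighbor above it. An attached vertex is adjacent to its parent. As there are no triangles, (L1) gives:
\begin{equation}\label{eq:att}
\text{if $v$ is attached, no vertex below $v$ has a neighbor outside $T_v$.}
\end{equation}

(i) Consider a layout of $G$. By~\eqref{eq:att} and $2$-connectivity, attached vertices are leaves, so no parent is attached. By (L1), a non-root vertex that is not attached has a common neighbor with its parent, so the two are on the same side. Hence \emph{the attached vertices are exactly those on the side opposite to the root}. Deleting them leaves the required tree. Conversely, given such a tree, we get a layout with the same root by making each $y$ a child of the lowest vertex of $N(y)$.

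(ii) \emph{A single block.} We first test whether a block (a bridge or a maximal $2$-connected subgraph) has a layout with a given root $x$. A bridge always does, and the italicized statement in (i) holds for it as well. For a $2$-connected block we use the algorithm of Swaminathan and Wagner~\cite{SW}. Given subsets of a finite set, it finds in polynomial time an arborescence whose arcs are the elements and in which each subset is a directed path, or reports that none exists. Identifying arcs with their heads, this is the same as finding a rooted forest on the elements in which each subset is a vertical path.

Let $X$ be the side of the block that contains $x$. Take two disjoint copies of $X$, each with its sets $N(y)$ taken within the block. Add an element $p$ and the sets $\{p,x\}$ and $\{p,x'\}$, where $x'$ is the second copy of $x$. A tree on $X$ as in (i) with root $x$ gives a solution with root $p$. Conversely, in any solution each copy of $X$ forms a subtree, because the block is connected. At least one of $x,x'$ is a child of $p$, and is therefore the root of its copy.

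\emph{Cut vertices.} Let a bipartite graph $H$ be the union of connected graphs $H'$ and $H''$ that share only the vertex $v$. Let $H''+p$ be $H''$ with a new vertex $p$ adjacent only to $v$, and let $T'$ be a layout of $H'$. We claim that $T'$ is the restriction of a layout of $H$ with the same root if and only if
\begin{enumerate}[label=(\arabic*$'$)]
\item $H''$ has a layout rooted at $v$, or
\item $v$ is attached in $T'$, and $H''+p$ has a layout rooted at $p$.
\end{enumerate}
Under (1$'$), take the union of the two trees. Under (2$'$), delete from $T'$ the link between $v$ and its parent $q$, identify $p$ with $q$, and take the union. By~\eqref{eq:att}, the only edges of $H'$ that get new intermediate vertices have $v$ as their lower end. These new vertices lie between $p$ and $v$, so they are adjacent to $v$.

Conversely, take a layout of $H$ as described, and let $t$ be the root of its restriction to $H''$. If $t=v$, we have (1$'$). Otherwise $t\notin H'$, so $t$ is not the root, and by (L1) some vertex of $N[t]\subseteq H''$ has a neighbor $u$ above $t$. Since $u\notin H''$, that vertex is $v$. So $v$ is attached in $T'$, and restricting the layout to $H''$ and $u$ gives (2$'$).

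\emph{The algorithm.} We try every root $r$. Let $G_v$ be induced by $v$ and the vertices that $v$ separates from $r$, with $G_r=G$. Let $R(v)$ state that $G_v$ has a layout rooted at $v$. Let $P(v)$ state that $G_v+p$, with $p$ adjacent only to $v$, has a layout rooted at $p$. By (L4), $R(v)$ implies $P(v)$.

The \emph{gate} of a block $B$ is its vertex $g$ closest to $r$. Let $G_B$ be the union of $B$ and the graphs $G_v$ for $v\in B\setminus\{g\}$. Apply the cut vertex claim at each such $v$, and use the italicized statement in (i). We get that $G_B$ has a layout rooted at $x\in B$ if and only if
\begin{itemize}
\item $B$ has a layout rooted at $x$, and
\item every $v\in B\setminus\{g\}$ satisfies $R(v)$ if it is on the side of $x$, and $P(v)$ otherwise.
\end{itemize}
By the cut vertex claim and (L3), $R(g)$ holds if and only if $G_B$ has a layout rooted at $g$ for every block $B$ with gate $g$. Likewise, $P(g)$ holds if and only if every such $G_B+p$ has a layout rooted at $p$. By (L1), (L3), and (L4), the latter means that $G_B$ has a layout rooted at some $x\in N[g]\cap B$. If no block has gate $g$, both $R(g)$ and $P(g)$ hold.

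These rules compute $R(r)$, from the farthest blocks inwards, with polynomially many single-block tests. Every step is constructive.
\end{proof}

\section{Proof of Main Result (Thm.~\ref{thm:main})}

This section uses (L1)--(L4) and~\eqref{eq:recover}, but none of the claims above. We start by reducing all manipulations to the addition of ballots. Related implications appear in~\cite{Bu,Gor}.

\begin{lem}\label{lem:mono}
A monotone Pareto optimal mechanism is manipulation-resistant.
\end{lem}

\begin{proof}
Suppose that $C$ gains at $\x$ by casting $\A$. Let $\y=(\A,\x_{-C})$ and $\z=(\A,\x)$. By monotonicity, an agent at any ballot of $\y$ weakly prefers $F(\y)$ to $F(\z)$. The remaining ballots of $\z$ are the locations $v$ of the members of $C$. For them,
\[
d(v,F(\y))\le d(v,F(\x))\le d(v,F(\z)),
\]
and the first inequality is strict for some member. So $F(\y)$ Pareto dominates $F(\z)$ for $\z$, a contradiction.
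\end{proof}

\subsection*{Part (I): The mechanism}

\begin{lem}\label{lem:dist}
Let $T$ be a layout of a possibly weighted graph, and let $v\in T_z$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $u\notin T_z$, then $d(v,z)\le d(v,u)$.
\item If $c$ is a child of $z$, $u\in T_c$, and $v\notin T_c$, then $d(v,z)<d(v,u)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\pi$ fix the vertices of $T_z$ and send all other vertices to $z$. By (L1), $\pi$ maps each edge to a single vertex or to an edge that is no longer. Apply $\pi$ to a shortest path from $v$ to $u$. In (i) we get a walk from $v$ to $z$ of length at most $d(v,u)$. In (ii) we get a walk from $v$ to $u$ inside $T_z$ of length at most $d(v,u)$. No edge joins the subtrees of two children of $z$, so this walk visits $z$ before it reaches $u$.
\end{proof}

\begin{proof}[Proof of (I)]
Let $\x$ be non-empty and $z=\lca(\x)$. By Lemma~\ref{lem:dist}(i), no agent strictly prefers a location outside $T_z$ to $z$. A location $u$ below $z$ lies in $T_c$ for a child $c$ of $z$. Some agent is outside $T_c$, and by Lemma~\ref{lem:dist}(ii) she strictly prefers $z$ to $u$. So $F_T$ is Pareto optimal.

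Adding ballots keeps the outcome at $z$ or moves it above $z$, so $F_T$ is monotone by Lemma~\ref{lem:dist}(i). Both properties pass to equivalent mechanisms, and Lemma~\ref{lem:mono} completes the proof.
\end{proof}

\subsection*{Part (II): The converse}

Let $F$ be Pareto optimal and false-name-proof, and hence monotone. For a non-empty set $S\subseteq\V$, let $f(S)$ be the outcome when each vertex of $S$ receives one ballot. Then
\begin{description}
\item[(P)] $f(S)$ is Pareto optimal for $S$, and
\item[(M)] $d(v,f(S))\le d(v,f(S'))$ whenever $v\in S\subseteq S'$.
\end{description}
We call any function with these two properties a \emph{rule}. If $S$ is the set of vertices that occur in $\x$, then by monotonicity all agents weakly prefer $f(S)$ to $F(\x)$. Since $F(\x)$ is Pareto optimal, they are all indifferent (cf.~\cite{OkTY}). So it suffices to describe rules. Taking $v=f(S')$ in (M) gives a third property (cf.~\cite[Lemma~2]{TOY}):
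\begin{description}
\item[(S)] if $f(S')\in S\subseteq S'$, then $f(S)=f(S')$. In particular, if $f(S_1)$ and $f(S_2)$ both lie in $S_1\cap S_2$, they are equal.
\end{description}

We will show that $r=f(\V)$ is covered by another vertex unless it is a cut vertex, and then delete $r$ and recurse. The next lemma concerns the graph alone, and lists the ways in which a vertex can fail to be covered.

Fix $r$. The \emph{trace} of a vertex $w\ne r$ is $\Gamma(w)=N[w]\cap N(r)$. Thus $w$ covers $r$ exactly when $\Gamma(w)=N(r)$. A trace is \emph{maximal} if no trace properly contains it. We call the vertex sets of the components of $G[N(r)]$ \emph{pieces}.

\begin{lem}\label{lem:graph}
Let $G$ have the two-chord property, and let $G-r$ be non-empty and connected. If no vertex covers $r$, then one of the following holds.
\begin{enumerate}[label=\textup{(\Alph*)}]
\item $N(r)$ contains a path $p_1,p_2,p_3,p_4$ with $p_1p_3\notin E$ and $p_2p_4\notin E$.
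\item There are distinct intersecting maximal traces $A$ and $B$, each a union of pieces. All vertices with trace $A$ or $B$ lie outside $N[r]$, and no vertex with trace $A$ is adjacent to one with trace $B$.
\item $r$ lies on an isometric cycle of length at least six.
\end{enumerate}
\end{lem}

\begin{proof}
Assume that (A) fails.

\emph{Step 1: every piece is a trace.} This is a classical observation~\cite{Wol}. In a piece $Q$, choose $u$ with $|\Gamma(u)|$ maximum. If $\Gamma(u)\ne Q$, there is a path $u,v,w$ in $Q$ with $w\in\Gamma(v)\setminus\Gamma(u)$. By the choice of $u$, there is also some $t\in\Gamma(u)\setminus\Gamma(v)$. Then $t,u,v,w$ is a path as in (A), a contradiction.

\emph{Step 2: every maximal trace $\Gamma(w)$ is a union of pieces.} If $\Gamma(w)$ lies in one piece, this follows from Step~1. Otherwise it meets at least two pieces, and so $w\notin N[r]$. Suppose it contains some but not all of a piece. That piece has an edge $aa'$ with $a\in\Gamma(w)$ and $a'\notin\Gamma(w)$. Take $b\in\Gamma(w)$ in another piece. The only chord of the $5$-cycle $r,a',a,w,b$ is $ra$, a contradiction.

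\emph{Step 3: if distinct maximal traces $A$ and $B$ intersect, then (B) holds.} They share a piece and neither contains the other, so each contains at least two pieces. Hence any $w,w'$ with traces $A,B$ lie outside $N[r]$. Take $a\in A\setminus B$ and $b\in B\setminus A$; they lie in different pieces. If $ww'\in E$, then $r,a,w,w',b$ is a $5$-cycle with no chord. So $ww'\notin E$.

\emph{Step 4: if the maximal traces are pairwise disjoint, then (C) holds.} The maximal traces now partition $N(r)$ into classes. There are at least two classes, since no vertex covers $r$. Let $u_0,\dots,u_\ell$ be a shortest path in $G-r$ among those that join two different classes. Two vertices of $N(r)$ at distance at most two in $G-r$ lie in a common trace, so $\ell\ge3$. Let $K$ be the cycle $r,u_0,\dots,u_\ell$. We show that $K$ is isometric.

First, $d(u_i,r)=1+\min(i,\ell-i)$. Otherwise $G-r$ contains a path of length less than $\min(i,\ell-i)$ from $u_i$ to some $a\in N(r)$. Then $G-r$ contains walks of length less than $\ell$ from $a$ to both $u_0$ and $u_\ell$. One of them joins different classes, which contradicts the choice of the path.

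Next, consider a shortest path in $G$ from $u_i$ to $u_j$. If it avoids $r$, its length is at least $|i-j|$, since $u_0,\dots,u_\ell$ is a shortest path in $G-r$. If it visits $r$, its length is $d(u_i,r)+d(r,u_j)$, which by the previous paragraph is the length of a walk from $u_i$ to $u_j$ in $K$. So $K$ is isometric. In particular it has no chord, so its length $\ell+2$ is not five, and (C) holds.
\end{proof}

To exclude these three cases we need to control the outcome although the rest of the graph is arbitrary. The following lemma does this.

\begin{lem}\label{lem:geo}
If $f$ is a rule and $S$ is the vertex set of a shortest path, then $f(S)\in S$.
\end{lem}

\begin{proof}
Let the path be $s_0,\dots,s_k$, let $z=f(S)$, and let $j=\min(k,d(s_0,z))$. If $i\le j$, then $j-i\le d(s_0,z)-i\le d(s_i,z)$. If $i>j$, then $j=d(s_0,z)$, and $i-j=d(s_0,s_i)-d(s_0,z)\le d(s_i,z)$. So all agents weakly prefer $s_j$ to $z$. The agent at $s_j$ does so strictly unless $z=s_j$. By (P), $z=s_j$.
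\end{proof}

\begin{lem}\label{lem:cover}
Let $f$ be a rule on a graph $G$ with the two-chord property, and let $r=f(\V)$. If $G-r$ is non-empty and connected, then some vertex covers $r$.
\end{lem}

\begin{proof}
By (M),
\begin{equation}\label{eq:sq}
d(v,f(S))\le d(v,r)\qquad\text{for all }v\in S .
\end{equation}
We exclude each case of Lemma~\ref{lem:graph}.

\medskip
\underline{Case (A).} Let $S_1=\{p_1,p_2,p_3\}$ and $S_2=\{p_2,p_3,p_4\}$. Both are shortest paths. By Lemma~\ref{lem:geo} and~\eqref{eq:sq}, $f(S_i)$ lies in $S_i$ and is within distance one of all of $S_i$. So $f(S_1)=p_2$ and $f(S_2)=p_3$, which contradicts (S).

\medskip
\underline{Case (B).} Let $w,w'$ have traces $A,B$. Put $S_1=A\cup\{w,w'\}$, $S_2=B\cup\{w,w'\}$, and $z=f(S_1)$. By~\eqref{eq:sq}, $A\subseteq N[z]$. Since $A$ is maximal, either $z=r$ or $z$ has trace $A$. In both cases $z$ is at distance exactly one from each vertex of $A$, and $d(w',z)\ge2$.

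The vertex $w$ is also at distance one from each vertex of $A$, and $d(w',w)\le2$ because $A\cap B\ne\emptyset$. So $w$ Pareto dominates $z$ unless $z=w$. Hence $f(S_1)=w$, and symmetrically $f(S_2)=w'$. This contradicts (S).

\medskip
\underline{Case (C).} We adapt the argument of~\cite[Thm.~4]{TOY}, where the whole graph is a cycle. Let the cycle be $c_0=r,c_1,\dots,c_{m-1}$, and write $m=2k+\varepsilon$ with $k\ge3$ and $\varepsilon\in\{0,1\}$. For $1\le j\le k-1+\varepsilon$, the arc $S_j=\{c_j,\dots,c_{j+k}\}$ is a shortest path. By Lemma~\ref{lem:geo}, $f(S_j)=c_{t_j}$ with $j\le t_j\le j+k$. Applying~\eqref{eq:sq} to the two ends of the arc gives $t_j-j\le j$ and $j+k-t_j\le m-j-k$, that is,
\[
2j-\varepsilon\le t_j\le 2j .
\]
\begin{itemize}
\item If $m$ is even, then $f(S_1)=c_2$ and $f(S_2)=c_4$. Both lie in $S_1\cap S_2=\{c_2,\dots,c_{k+1}\}$, which contradicts (S).
\item If $m\ge9$ is odd, then $f(S_2)\in\{c_3,c_4\}$ and $f(S_3)\in\{c_5,c_6\}$. Both lie in $S_2\cap S_3=\{c_3,\dots,c_{k+2}\}$, which contradicts (S).
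\item If $m=7$, then $f(S_2)\in\{c_3,c_4\}$. Reversing the direction of the cycle fixes $r$ and the set $S_2$ and exchanges $c_3$ with $c_4$, so we may assume that $f(S_2)=c_3$. By (S), $f(\{c_3,c_4,c_5\})=c_3$, which is at distance two from $c_5$. But $\{c_3,c_4,c_5\}\subseteq S_3$, and $f(S_3)\in\{c_5,c_6\}$ is within distance one of $c_5$. This contradicts (M).\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of (II)]
Uniqueness follows from~\eqref{eq:recover}. For existence, we prove by induction on $|\V|$ that for every rule $f$ on a connected graph with the two-chord property, there is a layout rooted at $r=f(\V)$ such that
\begin{equation}\label{eq:goal}
d(v,f(S))=d(v,\lca(S))\qquad\text{for all }v\in S\subseteq\V .
\end{equation}
This is trivial for a single vertex. Otherwise, let $D$ be a component of $G-r$.

The graph $G[D\cup\{r\}]$ is isometric, and for $S\subseteq D\cup\{r\}$ every location outside it is Pareto dominated by $r$. So $f$ restricts to a rule on this graph, and $f(D\cup\{r\})=r$ by (S). Lemma~\ref{lem:cover} gives $w\in D$ with $N(r)\cap D\subseteq N[w]$.

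Replacing $r$ by $w$ in a path of $G[D\cup\{r\}]$ gives a walk that is no longer. This has two consequences. First, $G[D]$ is isometric. Second, $d(v,w)\le d(v,r)$ for all $v\in D$, strictly for $v=w$. So $r$ is not Pareto optimal for $D$, and $r_D=f(D)$ lies in $D$. By (M),
\begin{equation}\label{eq:child}
N(r)\cap D\subseteq N[r_D].
\end{equation}

For non-empty $S\subseteq D$, let $f_D(S)=f(S)$ if $f(S)\ne r$, and $f_D(S)=r_D$ otherwise. In the second case, (M) applied to $S\subseteq D\subseteq\V$ gives $d(v,r)\le d(v,r_D)\le d(v,r)$ for all $v\in S$. Thus $d(v,f_D(S))=d(v,f(S))$ for all $v\in S$ in both cases. It follows that $f_D$ is a rule on $G[D]$ with $f_D(D)=r_D$. By induction, $G[D]$ has a layout rooted at $r_D$ for which~\eqref{eq:goal} holds whenever $S\subseteq D$.

By~\eqref{eq:child} and (L4), these layouts combine into a layout of $G$ rooted at $r$. It remains to check~\eqref{eq:goal} for a set $S$ that is not contained in one component of $G-r$. For such a set, $\lca(S)=r$. Any $z\ne r$ lies in some component $D$, and a vertex $v\in S\setminus D$ has $d(v,z)=d(v,r)+d(r,z)>d(v,r)$. By (M), $f(S)\ne z$. Hence $f(S)=r$.
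\end{proof}

\subsection*{Part (III): The two exceptions}

Mechanisms for the $5$-cycle were given in~\cite{NTY,TOY}. We verify one that also works for the house.

\begin{proof}[Proof of (III)]
Let $G$ be the cycle $v_0,v_1,v_2,v_3,v_4$, with or without the chord $v_0v_2$. Let $S$ be the set of vertices that received ballots. Return $v_0$ if $S$ is empty, and the only element of $S$ if $|S|=1$. For $|S|\ge2$:
\begin{itemize}
\item[$\blacktriangleright$] If $v_0\in S$ or $\{v_1,v_4\}\subseteq S$, return $v_0$.
\item[$\blacktriangleright$] Otherwise, if $v_1\in S$, return $v_1$.
\item[$\blacktriangleright$] Otherwise, return $v_3$.
\end{itemize}
On a non-empty profile, the outcome is a ballot or a common neighbor of two non-adjacent ballots. The second possibility arises for $S=\{v_2,v_4\}$, where $v_3$ is Pareto optimal, and for $S\supseteq\{v_1,v_4\}$, where $v_0$ is the only vertex of $N[v_1]\cap N[v_4]$. So the mechanism is Pareto optimal.

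Monotonicity is trivial for $|S|=1$. For $|S|\ge2$, adding ballots can change the outcome in only three ways:
\begin{itemize}
\item From $v_1$ to $v_0$, with $S\subseteq\{v_1,v_2,v_3\}$. The distances of these three vertices change from $(0,1,2)$ to at least $(1,1,2)$.
\item From $v_3$ to $v_0$, with $S\subseteq\{v_2,v_3,v_4\}$. The distances change from $(1,0,1)$ to at least $(1,2,1)$.
\item From $v_3$ to $v_1$, with $S=\{v_2,v_3\}$. The distances change from $(1,0)$ to $(1,2)$.
\end{itemize}
So the mechanism is monotone, and by Lemma~\ref{lem:mono} it is manipulation-resistant.

It returns $v_1$ for $\{v_1,v_3\}$ and $v_3$ for $\{v_3,v_4\}$. If it were equivalent to some $F_T$, then by~\eqref{eq:recover} $v_1$ would be above $v_4$, and the outcome for $\{v_1,v_4\}$ would be $v_1$. But that outcome is $v_0$.
\end{proof}

\section{Summary \& Future Work}

We extended the existence theorem of Nehama, Todo, and Yokoo from $ZV$-line graphs to ancestral graphs. For connected unweighted graphs with the two-chord property, we showed that nothing is left out: the anonymous, Pareto optimal, false-name-proof mechanisms correspond, up to equivalence, one-to-one to the ancestral layouts.

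Our characterization does not cover graphs that contain an induced $5$-cycle or house. The $5$-cycle itself has a mechanism although it is not ancestral. The two-chord property enters the proof only through Lemma~\ref{lem:graph}, and only for $5$-cycles through the current root. A natural next step is to describe the mechanisms whose status quo lies on such a cycle, starting with triangle-free graphs.

For weighted graphs we proved only sufficiency. Our converse relies on the ties that unit edge lengths create, and it would be interesting to find its counterpart for metrics with no ties.

\begin{thebibliography}{99}

\bibitem{BaMu} H.-J. Bandelt and H.~M. Mulder. Distance-hereditary graphs. \emph{Journal of Combinatorial Theory, Series B}, 41:182--208, 1986.

\bibitem{BM} A.~G. Bonifacio and J. Mass\'o. On strategy-proofness and semilattice single-peakedness. \emph{Games and Economic Behavior}, 124, 2020.

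\bibitem{Bu} N. Bu. Unfolding the mystery of false-name-proofness. \emph{Economics Letters}, 120(3):559--561, 2013.

\bibitem{Gib} A. Gibbard. Manipulation of voting schemes: a general result. \emph{Econometrica}, 41:587--601, 1973.

\bibitem{Gor} S. Gordon. Public decisions: solidarity and the status quo. \emph{Journal of Public Economic Theory}, 9, 2007.

\bibitem{Kla} B. Klaus. Target rules for public choice economies on tree networks and in Euclidean spaces. \emph{Theory and Decision}, 51, 2001.

\bibitem{Mou} H. Moulin. On strategy-proofness and single peakedness. \emph{Public Choice}, 35:437--455, 1980.

\bibitem{NTY} I. Nehama, T. Todo, and M. Yokoo. Manipulation-resistant facility location mechanisms for $ZV$-line graphs. arXiv:1804.03759, 2018. See also: Manipulation-resistant false-name-proof facility location mechanisms for complex graphs. \emph{Autonomous Agents and Multi-Agent Systems}, 36, 2022.

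\bibitem{OkTY} N. Okada, T. Todo, and M. Yokoo. SAT-based automated mechanism design for false-name-proof facility location. In \emph{Proc. PRIMA}, 2019.

\bibitem{Ola} S. Olariu. An optimal greedy heuristic to color interval graphs. \emph{Information Processing Letters}, 37:21--25, 1991.

\bibitem{OnTY} T. Ono, T. Todo, and M. Yokoo. Rename and false-name manipulations in discrete facility location with optional preferences. In \emph{Proc. PRIMA}, 2017.

\bibitem{OsTY} K. Osoegawa, T. Todo, and M. Yokoo. Mechanism design for facility location on wheel graphs (in Japanese). In \emph{Proc. FIT}, CA-007, 2022.

\bibitem{PP} C. Paul and E. Protopapas. Tree-layout based graph classes: proper chordal graphs. In \emph{Proc. STACS}, 2024. arXiv:2211.07550.

\bibitem{Sat} M.~A. Satterthwaite. Strategy-proofness and Arrow's conditions. \emph{Journal of Economic Theory}, 10:187--217, 1975.

\bibitem{SW} R. Swaminathan and D.~K. Wagner. The arborescence-realization problem. \emph{Discrete Applied Mathematics}, 59, 1995.

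\bibitem{TIY} T. Todo, A. Iwasaki, and M. Yokoo. False-name-proof mechanism design without money. In \emph{Proc. AAMAS}, 2011.

\bibitem{TOY} T. Todo, N. Okada, and M. Yokoo. False-name-proof facility location on discrete structures. In \emph{Proc. ECAI}, 2020. arXiv:1907.08914.

\bibitem{Wol} E.~S. Wolk. The comparability graph of a tree. \emph{Proceedings of the American Mathematical Society}, 13:789--795, 1962.

\end{thebibliography}

\end{document}
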